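# A Short Convergence Proof for Proximal Dynamics in Network Games with Averaged Adjacency Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider network games with convex costs, compact convex local constraints and proximal quadratic coupling. Grammatico showed that the best-response dynamics converge to a network equilibrium when the adjacency matrix is constant and averaged. We give a self-contained proof from one inequality and the observation that a bounded arithmetic progression is constant. It needs no fixed point theorem and no calculus of averaged operators. The $O(1/k)$ bound on the distance to equilibrium stated with the original theorem is false. We give a counterexample and prove the bound, with the same constant, for the squared residual. The same idea yields convergence, without a rate, for every constant nonnegative adjacency matrix whose powers converge.**

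## I. Introduction

*Motivation:* In a proximal network game, each agent balances a private convex cost against its distance from a weighted sum of its neighbors' states. Simultaneous best responses in such games include constrained consensus and the DeGroot and Friedkin–Johnsen opinion models. The basic result is [1, Theorem 1]: if the adjacency matrix satisfies a linear matrix inequality, these dynamics reach an equilibrium from any initial state.

*Literature overview:* The proof in [1] combines three general results:

- Brouwer's theorem provides an equilibrium.
- The composition theorem for averaged operators [4] shows that the best-response mapping is averaged.
- The Krasnoselskij–Mann theorem [5] gives convergence.

The extensions in [2], [3], to strongly connected row-stochastic networks with all self loops, take the same route in a weighted norm. Direct analyses of forward-backward iterations, such as [6, §9], avoid the composition theorem but start from a given solution. Existence and convergence can also be obtained together once the residual is known to vanish [7], [8], [9, Proposition 10]. In those works, set in general normed spaces, that is the substantial step.

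*Paper contribution:* Under the convexity and compactness assumptions of [1], we obtain the following.

- We prove the convergence statement of [1, Theorem 1] under its original hypotheses, without any of the three results above. The equilibrium is produced by the dynamics themselves. The entire argument is Lemma 1 and the three steps in §VI.
- We show that the distance estimate attached to that theorem is false, and prove the residual estimate that replaces it (§III). The relaxed dynamics of [1, Theorem 2] are treated likewise.
- We show that, for a constant nonnegative adjacency matrix with bounded powers, the dynamics converge in every game if and only if the powers converge (§III-D). This removes the connectivity and self-loop requirements of [2, Theorem 1].

Section IV, which is not needed for these results, discusses the other convergence statements of [1].

The ingredients are classical. Lemma 1 is due to Moreau [10]. Inequality (9) is what the composition theorem would give, although we derive it directly. Following the orbit of a cluster point is the device of LaSalle's invariance principle and of Edelstein [11]. The conflict between nearly equal steps and a bounded orbit underlies [7], [8]. The summation that gives the rate is standard and appears in [1]. Our contribution is to combine these into a direct proof, and to extend it beyond averaged matrices.

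*Notation and basic definitions:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm, and $\|P\|$ is the induced matrix norm. A vector $x\in\mathbb R^{nN}$ has blocks $x^1,\dots,x^N\in\mathbb R^n$. Inequalities between vectors are entrywise. $T^j$ is the $j$-th iterate of a mapping $T$, and $\operatorname{fix}(T)$ is its set of fixed points.

## II. Network games with local constraints

There are $N$ agents, with states in $\mathbb R^n$. They interact through an adjacency matrix $P=[a_{i,j}]\in[0,1]^{N\times N}$. We set $A:=P\otimes I_n$, so that $(Ax)^i=\sum_j a_{i,j}x^j$.

*Standing Assumption 1: Local data.* Each constraint set $\mathcal X^i\subset\mathbb R^n$ is nonempty, compact and convex. Each local cost $f^i:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semi-continuous and convex, and equals $\infty$ outside $\mathcal X^i$. □

These are Standing Assumptions 1 and 2 of [1], where properness is implicit. The best response of agent $i$ to $x$ is

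$$
(Tx)^i:=\underset{y\in\mathbb R^n}{\operatorname{argmin}}\; f^i(y)+\tfrac12\|y-(Ax)^i\|^2 .
$$

The minimizer exists by compactness and is unique by strict convexity. Thus $T$ maps $\mathbb R^{nN}$ into the compact set $\mathcal X:=\mathcal X^1\times\dots\times\mathcal X^N$.

*Definition 1: Network equilibrium.* A vector $\bar x$ is a network equilibrium (NWE) if every agent plays its best response, that is, $T\bar x=\bar x$. □

## III. Time-invariant dynamics

### A. Banach dynamics

The main theorem concerns the iteration

$$
x(k+1)=Tx(k). \tag{1}
$$

*Assumption 1: Averaged adjacency matrix.* For some $\eta\in(0,1)$,

$$
\begin{bmatrix}(2\eta-1)I+(1-\eta)(P^\top+P)&P^\top\\ P&I\end{bmatrix}\succcurlyeq0. \tag{2}
$$

□

*Theorem 1: Convergence of the Banach dynamics.* Under Assumption 1, for every $x(0)\in\mathbb R^{nN}$, the sequence (1) converges to an NWE $\bar x$, and for all $k\ge0$,

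$$
\|Tx(k)-x(k)\|^2\le\frac{\|x(0)-\bar x\|^2}{(1-\eta)(k+1)}. \tag{3}
$$

□

### B. Krasnoselskij dynamics

For $\alpha\in(0,1)$, the relaxed iteration is

$$
x(k+1)=(1-\alpha)x(k)+\alpha Tx(k). \tag{4}
$$

*Assumption 2: Nonexpansive adjacency matrix.* $\|P\|\le1$. □

*Theorem 2: Convergence of the Krasnoselskij dynamics.* Under Assumption 2, for every $x(0)\in\mathbb R^{nN}$, the sequence (4) converges to an NWE $\bar x$, and for all $k\ge0$,

$$
\|Tx(k)-x(k)\|^2\le\frac{\|x(0)-\bar x\|^2}{\alpha(1-\alpha)(k+1)}. \tag{5}
$$

□

### C. Residual versus distance

Theorems 1 and 2 differ from those of [1] in one respect: in [1, Eqs. (9), (12)], the left-hand side of (3) and (5) is $\operatorname{dist}(x(k),\operatorname{fix}(T))$. The proofs there establish the residual bounds and then assert that the distance is at most the squared residual. That assertion is invalid, and the printed estimates are false.

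*Example 1: No polynomial rate for the distance.* Let $N=n=1$ and $P=1$. Then Assumption 2 holds, and so does (2) for every $\eta$. Fix $q>0$, and let $\mathcal X^1=[-1,1]$ and $f^1(y)=|y|^{q+2}/(q+2)$ on $\mathcal X^1$. The only NWE is $0$.

For $x\in(0,1]$, the point $y=Tx\in(0,x)$ solves $x=y(1+y^q)$. Bernoulli's inequality gives

$$
x^{-q}=y^{-q}(1+y^q)^{-q}\ge y^{-q}(1-qy^q)=y^{-q}-q .
$$

Start from $x(0)=1$. Both (1) and (4) satisfy $Tx(k)\le x(k+1)\le x(k)$, hence $x(k+1)^{-q}\le x(k)^{-q}+q$. Therefore

$$
\operatorname{dist}(x(k),\operatorname{fix}(T))=x(k)\ge(1+qk)^{-1/q}.
$$

For $q=2$ the distance is not $O(1/k)$, and for $q=4$ neither is its square. So no change of constant, and no squaring of the distance, repairs the printed estimates. □

### D. Beyond averaged matrices

If no rate is required, it suffices that the linear dynamics converge.

*Theorem 3: Adjacency matrices with convergent powers.* If $P^k$ converges as $k\to\infty$, then for every $x(0)\in\mathbb R^{nN}$ the sequence (1) converges to an NWE. If the powers $P^k$ are bounded but do not converge, then (1) fails to converge for some local data satisfying Standing Assumption 1 and some $x(0)\in\mathcal X$. □

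*Remark 1: Row-stochastic networks.* The powers of a row-stochastic matrix are bounded. They converge exactly when every closed communicating class is aperiodic [12]. Theorem 3 therefore characterizes the constant row-stochastic networks on which (1) converges in every game, a case raised in [1, §IX]. Unlike the consensus results in [13], [14], it does not require the agents' local mappings to have a common fixed point. □

## IV. Time-varying graphs and coupling constraints

Let $T_k$ be the best-response mapping for an adjacency matrix $P(k)$, and consider

$$
x(k+1)=(1-\alpha)x(k)+\alpha T_kx(k). \tag{6}
$$

The inequalities behind Theorems 1 and 2 also give [1, Corollary 1], by the usual argument.

*Corollary 1: Recurrent adjacency matrix.* Suppose that either $\alpha=1$ and all $P(k)$, $k\ge\bar k$, satisfy (2) with the same $\eta\in(0,1)$, or $\alpha\in(0,1)$ and they all satisfy Assumption 2. Suppose also that a subsequence of $(P(k))$ converges to a matrix $\bar P$, and that every NWE for $\bar P$ is an NWE for all $P(k)$, $k\ge\bar k$. Then, for every $x(0)$, the sequence (6) converges to an NWE for $\bar P$. □

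*Remark 2: The remaining theorems of [1].* We do not reprove [1, Theorems 3–5], which do not hold as printed. Theorems 3 and 4 there repeat the estimates refuted in Example 1. For the two examples below, take $N=2$, $n=1$ and zero local costs on $\mathcal X^i=[-1,1]$.

The convergence claim of [1, Theorem 3], which assumes a common NWE but no recurrence, also fails. Let $\theta_k=|\sin\log(k+1)|$, $w_k=[\cos\theta_k;\sin\theta_k]$ and $P(k)=w_kw_k^\top$. These projections satisfy (2) with $\eta=1/2$, and $0$ is a common NWE. With $\alpha=1$ and $x(0)=w_0$,

$$
x(k+1)=\Big(\prod_{j=1}^k\cos(\theta_j-\theta_{j-1})\Big)w_k .
$$

The product has a positive limit because $|\theta_j-\theta_{j-1}|\le1/j$, while $w_k$ has no limit.

For [1, Theorem 5], take $P=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and an inactive coupling constraint ($C=0$, $c=-1$ in the notation there). The step size $1/2$ is then allowed, but the protocol keeps the state at $[1;-1]$, which is not an equilibrium. □

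## V. The best-response inequality

All our convergence proofs use the following property of $T$.

*Lemma 1: Differences of best responses.* For $x,y\in\mathbb R^{nN}$, let $u:=x-y$ and $v:=Tx-Ty$. Then, for every $i$,

$$
\|v^i\|^2\le\langle (Au)^i,v^i\rangle. \tag{7}
$$

□

*Proof:* Put $r=(Tx)^i$ and $s=(Ty)^i$. For $t\in(0,1]$, minimality of $r$ and convexity of $f^i$ give

$$
f^i(r)+\tfrac12\|r-(Ax)^i\|^2\le(1-t)f^i(r)+tf^i(s)+\tfrac12\|r+t(s-r)-(Ax)^i\|^2 .
$$

Subtract the left-hand side, divide by $t$ and let $t\downarrow0$ to get $\langle (Ax)^i-r,\,s-r\rangle\le f^i(s)-f^i(r)$. Adding the same inequality with $x$ and $y$ exchanged gives (7). ■

## VI. Main proofs

*Proof of Theorem 1:*

*Step 1: One inequality.* Evaluating the quadratic form (2) at $[s;-Ps]$ and completing the square gives

$$
\|Ps-(1-\eta)s\|\le\eta\|s\|\qquad(s\in\mathbb R^N). \tag{8}
$$

The same bound holds for $A$, which applies $P$ to each of the $n$ coordinates. With $u,v$ as in Lemma 1, summing (7) over $i$ therefore yields

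$$
\begin{aligned}
2\|v\|^2&\le2\langle Au,v\rangle\le2(1-\eta)\langle u,v\rangle+2\eta\|u\|\|v\|\\
&\le(1-\eta)\big(\|u\|^2+\|v\|^2-\|u-v\|^2\big)+\eta\big(\|u\|^2+\|v\|^2\big).
\end{aligned}
$$

That is,

$$
\|v\|^2+(1-\eta)\|u-v\|^2\le\|u\|^2. \tag{9}
$$

In particular, $T$ does not increase distances.

*Step 2: A cluster point is an equilibrium.* By (9), the step lengths $\delta_k:=\|x(k+1)-x(k)\|$ decrease to a limit $\delta$. By compactness, some subsequence $x(k_m)$ converges to a point $\bar x$. Its orbit

$$
z_j:=T^j\bar x=\lim_{m\to\infty}x(k_m+j)
$$

lies in $\mathcal X$, and all the steps $z_{j+1}-z_j$ have length $\delta$. So (9), applied to the pair $(z_{j+1},z_j)$, shows that consecutive steps are equal. Hence $z_j=\bar x+j(T\bar x-\bar x)$. Since $\mathcal X$ is bounded, $T\bar x=\bar x$.

*Step 3: Convergence and rate.* Applied to the pair $(x(h),\bar x)$, inequality (9) reads

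$$
\|x(h+1)-\bar x\|^2+(1-\eta)\delta_h^2\le\|x(h)-\bar x\|^2 .
$$

Thus $\|x(h)-\bar x\|$ is nonincreasing. It tends to $0$ along a subsequence, so $x(h)\to\bar x$. Summing over $h=0,\dots,k$ and using $\delta_h\ge\delta_k$ gives (3). ■

*Proof of Theorem 2:* Let $S:=(1-\alpha)\mathrm{Id}+\alpha T$, which has the same fixed points as $T$. By (7) and $\|P\|\le1$, we have $\|v\|\le\|u\|$. The vector $w:=Sx-Sy=(1-\alpha)u+\alpha v$ then satisfies

$$
\|w\|^2+\tfrac{1-\alpha}{\alpha}\|u-w\|^2=(1-\alpha)\|u\|^2+\alpha\|v\|^2\le\|u\|^2. \tag{10}
$$

The sequence (4) stays in the convex hull of $\mathcal X\cup\{x(0)\}$, which is compact. So Steps 2 and 3 apply to $S$, with (10) in place of (9). They give convergence to an NWE $\bar x$, and $\frac{1-\alpha}{\alpha}(k+1)\delta_k^2\le\|x(0)-\bar x\|^2$. Since $\delta_k=\alpha\|Tx(k)-x(k)\|$, this is (5). ■

*Proof of Theorem 3:* We repeat Step 2 with a seminorm adapted to $P$. Write $|u|:=[\|u^1\|;\dots;\|u^N\|]$. Inequality (7) is equivalent to

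$$
\|v^i\|^2+\|(Au)^i-v^i\|^2\le\|(Au)^i\|^2. \tag{11}
$$

Since $P$ is nonnegative, it follows that $|v|\le|Au|\le P|u|$. In particular, $T$ is continuous. Componentwise inequalities of this kind are studied in [15].

Suppose that $P^k$ converges. Define

$$
p^\top:=\lim_{k\to\infty}\mathbf 1^\top P^k,\qquad \nu(u):=p^\top|u|,\qquad \mathcal I:=\{i\mid p_i>0\}.
$$

Then $p\ge0$ and $p^\top P=p^\top$. We record three facts.

(a) We have $\nu(v)\le\nu(Au)\le\nu(u)$. If $\nu(v)=\nu(u)$, then (11) forces $v^i=(Au)^i$ for all $i\in\mathcal I$.

(b) If $i\in\mathcal I$ and $a_{i,l}>0$, then $l\in\mathcal I$, because $p_l\ge p_ia_{i,l}$.

(c) For all $x,y$,

$$
\limsup_{j\to\infty}\|T^jx-T^jy\|\le\lim_{j\to\infty}\mathbf 1^\top P^j|x-y|=\nu(x-y).
$$

By (a), $\nu(x(k+1)-x(k))$ decreases to a limit $\delta$. Take $x(k_m)\to\bar x$ and $z_j=T^j\bar x\in\mathcal X$ as in Step 2. All the steps $d_j:=z_{j+1}-z_j$ satisfy $\nu(d_j)=\delta$, so (a) gives $d_{j+1}^i=(Ad_j)^i$ for $i\in\mathcal I$. By (b) and induction,

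$$
d_j^i=(A^jd_0)^i\qquad(i\in\mathcal I).
$$

These vectors converge as $j\to\infty$. Their limits are zero, since the partial sums $\sum_{h<j}d_h^i=z_j^i-\bar x^i$ are bounded. Hence $\delta=\lim_j\nu(d_j)=0$.

Apply (c) to the pair $(x(k+1),x(k))$ and let $k\to\infty$. This gives $x(j+1)-x(j)\to0$, so $T\bar x=\bar x$ by continuity. Finally, (c) applied to $(x(k_m),\bar x)$ gives

$$
\limsup_{k\to\infty}\|x(k)-\bar x\|\le\nu(x(k_m)-\bar x),
$$

and the right-hand side tends to $0$ as $m\to\infty$.

For the second statement, choose a unit coordinate vector $e$ such that $P^ke$ does not converge. Let $R$ bound the entries of all $P^k$, $k\ge0$, and take zero local costs on $\mathcal X^i=[-R,R]^n$. Then $x(k)=(P^ke)\otimes\mathbf 1_n$ satisfies (1) and does not converge. ■

*Proof of Corollary 1:* By (8), Assumption 1 implies Assumption 2. Hence $\|\bar P\|\le1$ in both cases, and $\bar P$ has an NWE by Theorem 2. For any such NWE $z$ and all $k\ge\bar k$, (9) or (10) gives

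$$
\|x(k+1)-z\|^2+\gamma\|x(k+1)-x(k)\|^2\le\|x(k)-z\|^2,
$$

with a fixed $\gamma>0$. So the sequence is bounded, and $T_kx(k)-x(k)\to0$. Choose $k_m$ such that $P(k_m)\to\bar P$ and $x(k_m)\to\bar x$. By Lemma 1 with $P=I$, each best response is a continuous function of the weighted sum of the neighbors' states. Hence $\bar x$ is an NWE for $\bar P$. Taking $z=\bar x$ above gives $x(k)\to\bar x$. ■

## VII. Conclusion and outlook

For convex local costs on compact convex sets and a constant averaged adjacency matrix, inequality (9) alone gives existence of an equilibrium, global convergence and an $O(1/k)$ bound on the squared residual. A corresponding bound on the distance to equilibrium needs further assumptions.

Theorem 3 extends convergence to all constant nonnegative matrices with convergent powers, but gives no rate. Residual bounds in that generality, and an analogous criterion for time-varying graphs, are natural next questions.
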